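# Recovery with Arbitrary Partial Knowledge: Sketch-and-Solve Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a vector $x\in\mathbb R^n$ is compressed to linear measurements $Ax$, and that only afterwards we are told a closed set $T$ near which $x$ should lie. The set comes from a family $\mathcal T$ known in advance. The task is to find $\hat x\in T$ such that

$$\|x-\hat x\|_2^2\le(1+\epsilon)\min_{t\in T}\|x-t\|_2^2 . \tag{1}$$

We determine the number of measurements needed for *every* family $\mathcal T$, up to a factor $O(\log^2(1/\epsilon))$ that depends on neither $n$ nor $\mathcal T$. Within this factor, one scheme is optimal among all randomized linear sketches and all decoders: measure a fixed subspace exactly, apply a Gaussian matrix to the rest, and solve the sketched least squares problem.

The logarithmic gap in our formula is necessary up to $\log\log(1/\epsilon)$ factors, and it disappears for convex sets. For $k$-sparse vectors on $s\ge2k$ coordinates revealed after measuring, we obtain the tight bound $\Theta(\min\{n,(k/\epsilon)\log(s/k)+k/\epsilon^2\})$.

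## 1 Introduction

A linear sketch stores a signal $x\in\mathbb R^n$ as $Ax$, where $A$ is a random matrix with $m\ll n$ rows. How small $m$ can be depends on what we know about $x$, and on when we learn it.

The best understood kind of knowledge is sparsity. In the usual parameter ranges, competing with the best $k$-sparse approximation to within $1+\epsilon$ takes $\Theta((k/\epsilon)\log(n/k))$ measurements [9, 19]. Do Ba and Indyk [5] let the decoder learn, after the measurements are taken, a set of $s$ candidate coordinates. They showed that the bound becomes $\Theta((k/\epsilon)\log(s/k))$.

These results allow the output more than $k$ non-zeros. If the output must itself be $k$-sparse, Price and Woodruff [19] proved a lower bound of $\Omega(k/\epsilon^2)$. Nakos and Song [14] gave an upper bound of $O((k/\epsilon)\log(\epsilon n/k)+(k/\epsilon^2)\log(k/\epsilon))$.

For subspaces, the standard method is *sketch-and-solve*, which returns the $t\in T$ minimizing $\|A(x-t)\|_2$ [20, 4]. Epperly and Webber [7] recently identified the minimax optimal embedding for this method. For more general sets there are upper bounds in terms of doubling dimension [10, 1], Gaussian width [15] and manifold geometry [6].

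Less is known about lower bounds that capture the dependence on $\epsilon$. Those we know of treat specific symmetric families, fix the measurement ensemble [12, 17], or assume that the sketch is nearly isotropic [16]. Bourrier et al. [3] treat arbitrary sets, but for one matrix that must work for all $x$ at once.

In this paper we allow arbitrary knowledge, arriving before or after the measurements, and we compare against all randomized linear sketches.

**Results** Let $m^*$ be the least number of measurements for which (1) can be achieved with probability $3/4$. Write $w$ for Gaussian width, $d(x,T)$ for the distance from $x$ to $T$, and $P_V$ for the orthogonal projection whose kernel is the subspace $V$. Define

$$\Lambda=\inf_V\left\{\dim V+\frac1\epsilon\,\sup\frac{w\big(P_V(T\cap B(x,R))\big)^2}{R^2-d(x,T)^2}\right\}. \tag{2}$$

The supremum is over all $T\in\mathcal T$ and all balls with $R>0$ and $R^2\ge(1+\epsilon)d(x,T)^2$. We show that for every family,

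$$\Omega\big(\Lambda/\log^2(1/\epsilon)\big)\le m^*+1\le O(\Lambda+1). \tag{3}$$

The upper bound is attained by sketch-and-solve. Thus, up to the logarithmic factor, advance knowledge is useful only for choosing a subspace to measure exactly and a number of Gaussian rows. We prove a version of (3) for every failure probability $\delta$, together with three complements.

- The gap in (3) is essentially unavoidable. For some families, $\Lambda/m^*=\Omega((\log(1/\epsilon)/\log\log(1/\epsilon))^2)$.
- For every family of convex sets, (2) is accurate to a constant factor.
- For the problem of [5] with $k$-sparse output, and all $2k\le s\le n$, the complexity is
$$\Theta\Big(\min\Big\{n,\ \frac k\epsilon\log\frac sk+\frac{k+\log(1/\delta)}{\epsilon^2}\Big\}\Big).$$
Taking $s=n$ closes the gap between [19] and [14].

All results concern the $\ell_2$ norm, non-adaptive measurements and output in $T$. We count measurements, and do not claim efficient decoding for general $T$.

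**Motivation** Many problems have the form (1). A family with one member gives model-based compressive sensing [2], low-rank approximation, or nearest neighbor search with a sketched query. Families of subspaces give the set query problem [18], and regression with a design drawn from a known collection. Small values of $\delta$ let us try many sets on one sketch, as in the exploratory tasks of [5].

For each such problem one could hope that a specially designed matrix or decoder does much better than the generic method. By (3), none gains more than $O(\log^2(1/\epsilon))$. Proving a lower bound now amounts to estimating Gaussian widths.

**Our techniques** The *upper bound* is the easier direction. We exclude distant points of $T$ by the argument of Indyk and Naor [10], and nearby points by standard estimates for Gaussian processes.

The *lower bound* begins, as in [19], by adding Gaussian noise to the signal. Without symmetry this meets two obstacles. The sketch may concentrate on a few directions, so white noise need not hide anything. Moreover, the noise is part of the signal, so it may destroy the near-ties that make an instance hard.

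We therefore fit the noise to the sketch through a log-determinant min-max problem. Its inner step is modeled on the equivalence theorem of Kiefer and Wolfowitz [11], and its outer step resembles Forster's rescaling [8]. The solution also produces the subspace $V$. The damage done by the noise is a small fraction of the very width we want to bound, so it can be absorbed.

With noise added, the output distribution changes slowly with the signal. Hence a short list of outputs serves many nearby signals. Online gradient descent [22] then approximates each near-optimal point by an average of list elements. Chaining these approximations over $O(\log(1/\epsilon))$ scales bounds the width.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_Q^2=v^TQv$, and $B(x,\rho)$ is a closed ball. All implied constants are absolute. We take $0<\epsilon\le1/2$ and $0<\delta\le1/4$, and set
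$$L=\ln(2/\epsilon),\qquad\lambda=\ln(1/\delta).$$

Define the *projection with partial knowledge problem* (PPK) as follows. We are given $(\mathcal T,\epsilon,\delta)$, where $\mathcal T$ is a family of non-empty closed subsets of $\mathbb R^n$. A *solution* is a random $m\times n$ matrix $A$ together with decoders $\mathcal R_T$, which know $A$ and may be randomized. For every $x$ and every $T\in\mathcal T$, the point $\hat x=\mathcal R_T(Ax)\in T$ must satisfy (1) with probability at least $1-\delta$. Let $m^*$ be the least possible $m$.

Given $T$ and $x$, write $d=d(x,T)$ and let $t^*$ be a nearest point of $T$. The *excess* of $t\in T$ is $e_x(t)=\|x-t\|^2-d^2$. It satisfies

$$e_{x+u}(t)-e_{x+u}(t')=e_x(t)-e_x(t')-2\langle u,t-t'\rangle . \tag{4}$$

A *cap with slack $\Delta$* is a set $C=\{t\in T:e_x(t)\le\Delta\}$, where we always require $\Delta>0$ and $\Delta\ge\epsilon d^2$. Its diameter is at most $3\sqrt{\Delta/\epsilon}$.

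For a standard Gaussian vector $g$, let
$$w(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle,\qquad w_\delta(K)=w(K)+\sqrt\lambda\operatorname{diam}K .$$
Taking the supremum over all caps of all members of $\mathcal T$, define

$$D(V)=\sup_C\frac{w_\delta(P_VC)^2}{\Delta},\qquad\Lambda=\inf_V\{\dim V+D(V)/\epsilon\}. \tag{5}$$

For $\delta=1/4$ this agrees with (2) up to a constant factor, since $\operatorname{diam}K=O(w(K))$.

We use the inequalities of Sudakov and Dudley, and the following standard facts (see [21]).

- If $0\in K$, then $\sup_{v\in K}\langle g,v\rangle=O(w_\delta(K))$ with probability $1-\delta/20$.
- If $K=K_1\cup\dots\cup K_N$, then $w(K)\le\max_iw(K_i)+O(\sqrt{\ln N}\operatorname{diam}K)$.
- If $\Sigma\preceq\Sigma_1+\Sigma_2$ for covariance matrices, then $w_\delta(\Sigma^{1/2}K)\le w_\delta(\Sigma_1^{1/2}K)+w_\delta(\Sigma_2^{1/2}K)$.

Let $G$ denote an $m\times n$ matrix with independent $N(0,1/m)$ entries. For fixed $y\ne0$,

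$$G^TGy=\frac{\|Gy\|^2}{\|y\|^2}\,y+\frac{\|Gy\|}{\sqrt m}\,g', \tag{6}$$

where $g'$ is standard Gaussian on $y^\perp$ and independent of $Gy$. We also need the matrix deviation inequality of [13]:

**Lemma 1.** *If $K$ is bounded, $0\in K$ and $u\ge1$, then with probability at least $1-e^{-u^2}$,*
$$\sup_{v\in K}\big|\,\|Gv\|-\|v\|\,\big|=O\big((w(K)+u\operatorname{diam}K)/\sqrt m\big).$$

It is convenient to treat all caps around $x$ together. For $r>0$ with $r\ge d$, let

$$K_T(x,r)=\Big\{\frac{r\,(t-t^*)}{e_x(t)+\epsilon r^2}:t\in T\Big\}.$$

This set contains $0$. It lies in $B(0,3/\epsilon)$, because $\|t-t^*\|\le\sqrt{e_x(t)}+2r$.

**Lemma 2.** *Let $W$ be a matrix such that $w_\delta(WC)\le a\sqrt{\epsilon\Delta}$ for all caps $C$ of $T$. Then $w_\delta(WK_T(x,r))=O(a)$.*

*Proof.* For $j\ge0$, let $C_j$ be the cap around $x$ with slack $\Delta_j=2^j\epsilon r^2$, and let $K_j=2r(C_j-t^*)/\Delta_j$. Then $0\in K_j$ and $w_\delta(WK_j)\le2a2^{-j/2}$.

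If $j$ is the least index with $t\in C_j$, then $e_x(t)+\epsilon r^2\ge\Delta_j/2$. Hence $K_T(x,r)\subseteq\bigcup_j[0,1]\cdot K_j$. Summing over $j$ proves the claim. □

We compute $D(V)$ in two cases. The *sparse family* contains, for each $S\subseteq[n]$ of size $s$, the set of $k$-sparse vectors supported in $S$. We assume $s\ge2k$ and put
$$U=(k/\epsilon)\ln(s/k)+(k+\lambda)/\epsilon^2 .$$
For convex $T$, let $\Pi_T$ be the orthogonal projection onto the span of $T-T$.

**Lemma 3.** *For the sparse family, $D(\{0\})=O(\epsilon U)$. For a family of convex sets,*
$$D(V)=\Theta\Big(\sup_{T\in\mathcal T}\big(\|P_V\Pi_T\|_F^2+\lambda\|P_V\Pi_T\|^2\big)\Big).$$

*Proof.* In the sparse case, $t^*$ is the restriction $x_H$ of $x$ to a set $H$ of $k$ largest coordinates in $S$. Let $t\in C$ be supported in $F\subseteq S$, where $|F|=k$. Then
$$e_x(t)=\|t-x_F\|^2+\big(\|x_{H\setminus F}\|^2-\|x_{F\setminus H}\|^2\big),$$
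and both terms are non-negative. Write $t-t^*=(t-x_F)-x_{H\setminus F}+x_{F\setminus H}$.

The first part is $k$-sparse in $S$ with norm at most $\sqrt\Delta$, so it contributes width $O(\sqrt{\Delta k\ln(s/k)})$. The second lies in $\mathbb R^H$ and has squared norm at most $\Delta+d^2$, so it contributes $O(\sqrt{k\Delta/\epsilon})$. The third contributes at most
$$\sqrt k\;\mathbb E\Big(\sum_{i\notin H}g_i^2x_i^2\Big)^{1/2}\le d\sqrt k\le\sqrt{k\Delta/\epsilon}.$$
Adding $\sqrt\lambda\operatorname{diam}C\le3\sqrt{\lambda\Delta/\epsilon}$ gives the bound.

For convex $T$ we have $e_x(t)\ge\|t-t^*\|^2$. Therefore

$$C\subseteq t^*+\sqrt\Delta\,\Pi_TB(0,1), \tag{7}$$

with equality for small caps around a relative interior point. Finally, $w(WB(0,1))=\Theta(\|W\|_F)$ for every matrix $W$. □

## 3 Lower bounds

Fix a solution to PPK with $m$ rows, where $1\le m\le n$. We may assume that $A$ has orthonormal rows, since enlarging its row space only helps the decoder.

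We first bound covering numbers by the channel capacity argument of [19].

**Lemma 4.** *For $T\in\mathcal T$, $t\in T$ and $\rho>0$, the set $T\cap B(t,\rho)$ is covered by $e^{O(m)}$ balls of radius $\rho/2$ centered in $T$. Its width is $O(\rho\sqrt m)$.*

*Proof.* Let $X$ be uniform on $N$ points of this set with pairwise distances greater than $\rho/2$. Let $z$ be an independent centered Gaussian with covariance $\operatorname{Cov}(X)/1200$. By Markov's inequality, $\|z\|\le\rho/10$ with probability at least $11/12$.

Run the solution on $X+z$. With probability at least $2/3$, the output is within $(1+\sqrt{3/2})\rho/10<\rho/4$ of $X$, and so identifies $X$. For each fixed $A$, the mutual information between $X$ and $A(X+z)$ is at most $(m/2)\ln1201$. Fano's inequality gives $\ln N=O(m)$.

A maximal separated set provides the cover. Iterating it and applying Dudley's inequality bounds the width. □

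Next we choose the noise.

**Lemma 5.** *For any $0<\theta\le1$ and $0<\tau\le1/n$ there are matrices $Q\succeq I$ and $\Sigma\succ0$, and a subspace $V$, such that, with $M=Q^{-1}$:*

1. *$\mathbb E[A^T(A\Sigma A^T)^{-1}A]\preceq mQ$;*
2. *$\operatorname{tr}\Sigma\le2$ and $\Sigma\preceq(\theta/m)M+\tau I$;*
3. *$\dim V\le2m/\theta$ and $P_V\preceq2M$.*

*Proof.* For $Q\succ I$ and $\Sigma\succ0$, let
$$f(Q,\Sigma)=\mathbb E\ln\det(A\Sigma A^T)+\tau\ln\det\Sigma-m\operatorname{tr}(Q\Sigma).$$
As a function of $\Sigma$, this is smooth with negative definite Hessian. Its first term is at most $m\ln\|\Sigma\|$, so $f\to-\infty$ at the boundary of the cone and at infinity. There is thus a unique maximizer $\Sigma(Q)$, which is smooth in $Q$ and satisfies

$$\mathbb E[A^T(A\Sigma A^T)^{-1}A]+\tau\Sigma^{-1}=mQ . \tag{8}$$

This gives item 1. Multiplying (8) by $\Sigma$ and taking traces gives
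$$\operatorname{tr}\Sigma\le\operatorname{tr}(Q\Sigma)=1+\tau n/m\le2.$$

The function $\phi(Q)=f(Q,\Sigma(Q))$ has gradient $-m\Sigma(Q)$. Also,
$$\phi(Q)\ge f(Q,I/\operatorname{tr}Q)=-(m+\tau n)\ln\operatorname{tr}Q-m.$$
Hence the function
$$\phi(Q)+\theta\ln\det Q+\tau\operatorname{tr}Q-\tau\ln\det(Q-I)$$
tends to $+\infty$ at infinity and at the boundary of $\{Q\succ I\}$. Let $Q$ be a minimizer and let $\Sigma=\Sigma(Q)$. The gradient vanishes there, so

$$m\Sigma=\theta Q^{-1}+\tau I-\tau(Q-I)^{-1}. \tag{9}$$

This completes item 2, and shows that $\Sigma$ commutes with $Q$.

Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue $q\ge2$. Then $P_V\preceq2M$. By (9), each such eigenvector has eigenvalue $\theta+\tau q-\tau q/(q-1)\ge\theta$ under $mQ\Sigma$. This matrix is positive definite with trace at most $2m$, so $\dim V\le2m/\theta$. □

Call $t\in T$ *good for $x$ at scale $r$* if $e_x(t)\le9\epsilon r^2$. Call $T$ *$(Q,\mu)$-stable* if for each $r>0$ there are probability measures $\nu_x$ on $T$, one for each $x\in\mathbb R^n$, such that:

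- $\mathrm{KL}(\nu_x\|\nu_y)\le\mu\|x-y\|_Q^2/r^2$ for all $x,y$;
- whenever $d(x,T)\le r$, the points good for $x$ at scale $r$ have $\nu_x$-measure at least $1-5\delta/4$.

We will use two consequences. Suppose that $x$ and $y$ are within distance $r$ of $T$, and put $\kappa=\mu\|x-y\|_Q^2/r^2$.

**(S1)** The points good for $y$ have $\nu_x$-measure at least $e^{-2\kappa-2}$. Indeed, if this measure is $p$, data processing gives $\kappa\ge\frac23\ln(1/p)-\ln2$.

**(S2)** If $\kappa\le\lambda/5$, some point is good for both $x$ and $y$. Otherwise, with $\delta'=5\delta/4$, data processing gives $\kappa\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}>\lambda/5$.

**Lemma 6.** *Let $z\sim N(0,\Sigma)$, where $\mathbb E[A^T(A\Sigma A^T)^{-1}A]\preceq\mu Q$. Suppose that for each set $K=K_T(x,r)$, with probability at least $1-\delta/4$ we have $\|z\|\le1$ and $\sup_{v\in K}\langle z,v\rangle\le1/4$. Then every $T\in\mathcal T$ is $(Q,\mu)$-stable.*

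*Proof.* Let $\nu_x$ be the law of $\hat x=\mathcal R_T(A(x+rz))$. Given $A$, the sketch is Gaussian with mean $Ax$ and covariance $r^2A\Sigma A^T$. Averaging the Gaussian divergence over $A$ gives the first property.

If $d(x,T)\le r$, then with probability at least $1-5\delta/4$ recovery succeeds and $z$ satisfies both bounds. In that case $d(x+rz,T)\le2r$, and (4) gives
$$e_x(\hat x)\le4\epsilon r^2+2r\langle z,\hat x-t^*\rangle\le4\epsilon r^2+\tfrac12\big(e_x(\hat x)+\epsilon r^2\big).$$
So $e_x(\hat x)\le9\epsilon r^2$. □

The main step is to show that stability forces small width.

**Lemma 7.** *Let $T\in\mathcal T$ be $(Q,\mu)$-stable, where $Q\succeq I$ and $\mu\ge\max\{m,\lambda\}$, and let $M=Q^{-1}$. Every cap of $T$ satisfies*
$$\sqrt\lambda\operatorname{diam}(M^{1/2}C)=O(\sqrt{\epsilon\Delta\mu}),\qquad w(M^{1/2}C)=O(L\sqrt{\epsilon\Delta\mu}).$$

*Proof.* Rescale so that $\Delta=\epsilon$, and hence $d\le1$. We use stability at scale $2$, on signals $x+u$ with $\|u\|\le\|u\|_Q\le1$. If $\ell$ is good for such a signal, then $\|\ell-x\|\le6$. Moreover, by (4),

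$$2\langle u,t-\ell\rangle\le e_x(t)-e_x(\ell)+36\epsilon\qquad\text{for all }t\in T. \tag{10}$$

*Diameter.* For distinct $t,t'\in C$, take
$$u=\sqrt{\lambda/(5\mu)}\;M(t-t')/\|t-t'\|_M .$$
By (S2), some $\ell$ is good for both $x+u$ and $x-u$. Adding (10) for $(u,t)$ and for $(-u,t')$ gives $\sqrt{\lambda/(5\mu)}\,\|t-t'\|_M\le37\epsilon$. This proves the first claim for every cap. Applied to the cap with slack $e_x(t)+\epsilon$, it gives

$$\|t-t^*\|_M=O\Big(\sqrt{\epsilon\mu\,(e_x(t)+\epsilon)}\Big)\qquad\text{for all }t\in T. \tag{11}$$

*Lists.* By Lem. 4, $C$ has an $\epsilon$-net $F_0\subseteq C$ with $\ln|F_0|=O(\mu L)$. Lem. 4 and the bound for unions also give
$$w(M^{1/2}C)\le w(M^{1/2}F_0)+O(\epsilon\sqrt{\mu L}).$$

Let $\rho_j=2^{-j}$ and $N=\lceil\epsilon^{-2}\rceil$. We construct finite sets $F_1,F_2,\ldots\subseteq T\cap B(x,6)$. Each $t\in F_{j-1}$ will have $N$ *successors* $\ell_1,\dots,\ell_N\in F_j$.

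We use online gradient descent [22] in the geometry of $Q$. Presented with vectors $b_1,\dots,b_N$ of $M$-norm at most $12$, it chooses each $u_i$ from $b_1,\dots,b_{i-1}$, with $\|u_i\|_Q\le\rho_j$, so that
$$\frac1N\sum_i\langle u_i,b_i\rangle\ge\rho_j\Big\|\frac1N\sum_ib_i\Big\|_M-\frac{12\rho_j}{\sqrt N}.$$

Run one copy for each $t\in F_{j-1}$, all in parallel. In round $i$, the copies propose at most $|F_{j-1}|$ signals $x+u_i$. Draw
$$\big\lceil e^{\mu\rho_j^2+2}(1+\ln|F_{j-1}|)\big\rceil$$
independent samples from $\nu_x$. By (S1) and a union bound, with positive probability they include a good point for every proposal. Fix such a sample and add it to $F_j$. The copy for $t$ takes a point $\ell_i$ that is good for its proposal, and receives $b_i=t-\ell_i$.

Put $v_j(t)=t-\frac1N\sum_i\ell_i$. Averaging (10) over the rounds gives

$$2\rho_j\|v_j(t)\|_M\le e_x(t)-\frac1N\sum_ie_x(\ell_i)+48\epsilon . \tag{12}$$

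The sizes satisfy $\ln|F_j|\le\mu\rho_j^2+O(L)+\ln(1+\ln|F_{j-1}|)$. By induction,

$$\ln|F_j|=O(\mu\rho_j^2+L)\qquad(j\ge1). \tag{13}$$

*Chaining.* Let $\rho_*=\max\{\epsilon,\sqrt{L/\mu}\}$, and let $J\ge1$ be least with $\rho_J\le\rho_*$. Then $J=O(L)$.

Given $t\in F_0$, let $X_0=t$ and let $X_j$ be a uniformly random successor of $X_{j-1}$. Writing $\mathbb E_t$ for expectation over this chain,

$$t-t^*=v_1(t)+\sum_{j=2}^J\mathbb E_t\,v_j(X_{j-1})+\mathbb E_t(X_J-t^*). \tag{14}$$

By (12), $\|v_1(t)\|_M\le49\epsilon$. When (12) is summed along the chain the excesses telescope, so

$$\sum_{j=1}^J2\rho_j\,\mathbb E_t\|v_j(X_{j-1})\|_M+\mathbb E_t\,e_x(X_J)=O(L\epsilon). \tag{15}$$

Combining (11), (15), Jensen's inequality and $X_J\in B(x,6)$, we get
$$\mathbb E_t\|X_J-t^*\|_M=O\big(\min\{1,\epsilon\sqrt{\mu L}\}\big).$$

Let $Z_j$ be the maximum of $|\langle g,M^{1/2}v\rangle|/\|v\|_M$ over the non-zero vectors $v\in v_j(F_{j-1})$. Define $Z_*$ in the same way from $F_J-t^*$. Empty maxima are $0$. By (14), for all $t\in F_0$ simultaneously,

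$$\langle g,M^{1/2}(t-t^*)\rangle\le O\Big(\epsilon Z_1+L\epsilon\max_{2\le j\le J}\frac{Z_j}{\rho_j}+Z_*\min\{1,\epsilon\sqrt{\mu L}\}\Big). \tag{16}$$

The bounds on the list sizes give $\mathbb EZ_1=O(\sqrt{\mu L})$ and $\mathbb EZ_*=O(\epsilon\sqrt\mu+\sqrt L)$.

For $2\le j\le J$ we have $\rho_j>\rho_*/2$, so (13) gives $\mathbb EZ_j=O(\rho_j\sqrt\mu)$. Each $Z_j$ is $1$-Lipschitz in $g$, and hence
$$\mathbb E\max_{2\le j\le J}Z_j/\rho_j=O\big(\sqrt\mu+\sqrt{\ln(J+1)}/\rho_*\big)=O(\sqrt\mu).$$
The right side of (16) therefore has expectation $O(L\epsilon\sqrt\mu)$, as required. □

**Lemma 8.** *If $T$ is convex, the factor $L$ in Lem. 7 can be omitted.*

*Proof.* Let $b_1,\dots,b_k$ be an orthonormal basis of the span of $T-T$ that diagonalizes $\Pi_TM\Pi_T$. Let the eigenvalues be $\alpha_i^2$, and put $\alpha^2=\sum_i\alpha_i^2$. By (7), it suffices to show $\alpha^2=O(\epsilon\mu)$. We use Assouad's method.

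Translate and rescale so that $T\supseteq\Pi_TB(0,1)$, and work at scale $1$. For a small constant $c$ and uniform $\sigma\in\{\pm1\}^k$, let
$$x_\sigma=c\mu^{-1/2}\sum_i\sigma_iMb_i/\alpha_i .$$
The vectors $Mb_i/\alpha_i$ are orthonormal with respect to $Q$, and Lem. 4 gives $k=O(m)$. Thus $\|x_\sigma\|\le c\sqrt{k/\mu}\le1$, and the nearest point of $T$ is
$$\Pi_Tx_\sigma=c\mu^{-1/2}\sum_i\sigma_i\alpha_ib_i .$$

Draw $t\sim\nu_{x_\sigma}$, and let $Y$ be the sum of $\alpha_i^2$ over those $i$ with $\sigma_i\langle t,b_i\rangle\le0$. Flipping one sign changes the law of $t$ by divergence at most $4c^2$. For small $c$, Pinsker's inequality gives $\mathbb EY\ge0.45\alpha^2$.

On the other hand, $Y\le\alpha^2$ always, and $c^2Y/\mu\le e_{x_\sigma}(t)\le9\epsilon$ with probability at least $2/3$. So $0.45\alpha^2\le9\epsilon\mu/c^2+\alpha^2/3$. □

We can now prove the general lower bound.

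**Theorem 9.** *Every family satisfies $\Lambda=O(L^2(m^*+\lambda))$. Every family of convex sets satisfies $\Lambda=O(m^*+\lambda)$.*

*Proof.* Let $m=m^*+\lceil\lambda\rceil$. Since $\Lambda\le n$, we may assume $m\le n$, and pad an optimal solution to $m$ rows.

Apply Lem. 5 with a value of $\theta$ fixed below. Take $\tau$ so small that $w_\delta(\sqrt\tau B(0,3/\epsilon))\le1$. Define
$$\omega=\sup_Cw_\delta(M^{1/2}C)/\sqrt{\epsilon\Delta},$$
where $C$ ranges over all caps of the family. This is finite because $\operatorname{diam}C\le3\sqrt{\Delta/\epsilon}$.

Put $a=1+\omega\sqrt{\theta/m}$. By Lem. 2 and item 2 of Lem. 5, each $K=K_T(x,r)$ has $w_\delta(\Sigma^{1/2}K)=O(a)$. Also, $\operatorname{tr}\Sigma\le2$ and $\|\Sigma\|\le2/m\le2/\lambda$. Hence $\|\Sigma^{1/2}g\|=O(1)$ with probability $1-\delta/8$.

For a small constant $c$, the covariance $(c/a)^2\Sigma$ therefore satisfies the hypotheses of Lem. 6 with
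$$\mu=ma^2/c^2=O(m+\theta\omega^2).$$
Lem. 7 now gives, for an absolute constant $c_1\ge1$,
$$\omega^2\le c_1L^2(m+\theta\omega^2).$$

Choose $\theta=1/(2c_1L^2)$. Then $\omega^2\le2c_1L^2m$. By item 3 of Lem. 5, $\dim V=O(L^2m)$ and $D(V)/\epsilon\le2\omega^2$. This proves the first claim.

For convex sets, Lem. 8 lets us replace $L$ by $1$ throughout. □

For the sparse family, symmetry takes the place of Lem. 5, and no chaining is needed.

**Theorem 10.** *For the sparse family, $m^*=\Omega(\min\{n,U\})$.*

*Proof.* Compose $A$ with a uniformly random signed permutation. The family is invariant, so we still have a solution, and now $\mathbb E[A^TA]=(m/n)I$.

By Lems. 2 and 3, $w_\delta(K_T(x,r))=O(\sqrt U)$. Since $\lambda\le U$, Lem. 6 applies to $\Sigma=cI/\max\{n,U\}$ for a small constant $c$. Every member of the family is thus $(I,\mu)$-stable with $\mu=O(m\max\{1,U/n\})$. It remains to show $\mu=\Omega(U)$. We work at scale $1$, with signals supported in $S$.

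First, take a signal whose non-zero entries are $1+50\epsilon$, $1$, and $k-1$ copies of $100$. Form a second signal by swapping the first two entries. No $k$-sparse vector is good for both, so (S2) gives $\mu=\Omega(\lambda/\epsilon^2)$.

Next, the Gilbert–Varshamov bound gives $e^{\Omega(k\ln(s/k))}$ sets $F\subseteq S$ of size $k$, with $|F\setminus F'|\ge k/4$ for distinct $F,F'$. Consider the signals $\sqrt{100\epsilon/k}\,\mathbf 1_F$. The support of a good point misses at most $0.09k$ elements of $F$, so no point is good for two of these signals. Their distances are $O(\sqrt\epsilon)$, and (S1) gives $k\ln(s/k)=O(\mu\epsilon+1)$.

Finally, take $e^{\Omega(k)}$ such sets inside some $S'\subseteq S$ of size $2k$, and consider the signals $(\mathbf 1_{S'}+50\epsilon\mathbf 1_F)/\sqrt k$. Each is at distance $1$ from $T$. Each missed element of $F$ again costs at least $100\epsilon/k$ in excess. The distances are now $O(\epsilon)$, so $k=O(\mu\epsilon^2+1)$.

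The first bound absorbs the additive constants in the other two. □

## 4 Upper bounds

Fix a subspace $V$, and write $P=P_V$ and $D=D(V)$. Let
$$m=\big\lceil c_2(\dim V+D/\epsilon+\lambda)\big\rceil$$
for a large constant $c_2$. The matrix $A$ consists of an orthonormal basis of $V$ stacked on the $m$ rows of $GP$. Thus
$$\|Av\|^2=\|v\|^2-\|Pv\|^2+\|GPv\|^2 .$$
Sketch-and-solve returns a minimizer of $\|A(x-t)\|$ over $t\in T$, or an arbitrary point of $T$ if there is none.

We first exclude distant points, following [10].

**Lemma 11.** *There is a constant $c_3$, independent of $c_2$, with the following property. For $T\in\mathcal T$, $t^*\in T$ and $r>0$, with probability at least $1-\delta/2$, every $t\in T$ with $\|t-t^*\|\ge c_3r$ has $\|A(t-t^*)\|>4r$.*

*Proof.* For $t'\in T$, the set $T\cap B(t',\rho)$ is a cap with slack $\rho^2$, so its image under $P$ has width at most $\rho\sqrt D$. Apply Sudakov's inequality to this image and the volume bound in $V$. It follows that the cap is covered by $e^{O(\dim V+D+1)}\le e^{m/10}$ balls of radius $\rho/2$ centered in $T$.

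Hence the shell $\{t\in T:2^jr\le\|t-t^*\|\le2^{j+1}r\}$ is covered by $e^{(j+1)m/10}$ balls of radius $r$. For $j\ge1$, we may assume that their centers $t'\in T$ satisfy $\|t'-t^*\|\ge2^{j-1}r$.

Fix such a ball. By Lem. 1, except with probability $e^{-jm}$, all $t\in T$ in it have $\|A(t-t')\|=O(r\sqrt j)$.

For $v\ne0$ and $a\le1/2$, the event $\|Av\|\le a\|v\|$ forces $\|Pv\|\ge\|v\|/2$. By the chi-square small ball bound, it has probability at most $(4a)^m$. Take $v=t'-t^*$ and a suitable $a=O(\sqrt j\,2^{-j})$. For $j$ at least some constant $j_0$, this probability is at most $e^{-jm/2}$.

Outside these two events, all points of $T$ in the ball have $\|A(t-t^*)\|>4r$. The total failure probability is at most
$$\sum_{j\ge j_0}2e^{(j+1)m/10-jm/2}\le\delta/2 .$$
Take $c_3=2^{j_0}$. □

**Theorem 12.** *For every $V$, sketch-and-solve is a solution to PPK with $O(\dim V+D(V)/\epsilon+\lambda)$ measurements.*

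*Proof.* If $d=0$, let $r\to0$ in Lem. 11. With probability at least $1-\delta/2$, no other point of $T$ has the same sketch as $x$.

Now let $d>0$. Put
$$K=K_T(x,d),\qquad y=P(x-t^*),\qquad\zeta=w_\delta(PK)/\sqrt m .$$
By Lem. 2, $\zeta=O(c_2^{-1/2})$. By chi-square concentration, Lem. 1 and (6), the following hold together with probability at least $1-\delta/2$. First,
$$\|Gy\|^2=\big(1\pm O(\sqrt{\lambda/m})\big)\|y\|^2,$$
so that $\|A(x-t^*)\|\le2d$. Second, for all $v\in K$,

$$\big|\,\|GPv\|-\|Pv\|\,\big|=O(\zeta),\qquad\langle(G^TG-I)y,Pv\rangle\le O(d\zeta). \tag{17}$$

Assume also the conclusion of Lem. 11 with $r=d$. Let $t\in T$ have $e_x(t)>\epsilon d^2$, and let $h=t-t^*$. If $\|h\|\ge c_3d$, then $\|A(x-t)\|>2d\ge\|A(x-t^*)\|$.

Otherwise, write $h=\beta v$ with $v\in K$ and $0<\beta<2e_x(t)/d$. By (17),
$$\begin{aligned}\|A(x-t)\|^2-\|A(x-t^*)\|^2&=e_x(t)+\big(\|GPh\|^2-\|Ph\|^2\big)-2\langle(G^TG-I)y,Ph\rangle\\&\ge e_x(t)-O(d\beta\zeta)\\&\ge(1-O(\zeta))\,e_x(t)>0.\end{aligned}$$

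In both cases $t$ loses to $t^*$. The remaining points form a compact set, so a minimizer exists and satisfies (1). □

*Remark.* Given a constant-factor estimate, one Euclidean projection can replace the least squares problem. Suppose that $x_0$ is independent of $G$ and $\|x-x_0\|=O(d)$. From $Ax$ we can compute
$$x'=x+P(G^TG-I)P(x-x_0).$$
Let $\hat x$ be a point of $T$ nearest to $x'$. By (4) and the second bound in (17), applied with $y=P(x-x_0)$, we have $e_x(\hat x)\le O(\zeta)(e_x(\hat x)+\epsilon d^2)$, which gives (1). For the sparse family and constant $\delta$, taking $x_0$ from [5] gives polynomial-time decoding with $O(U)$ measurements.

Our last upper bound shows that the factor $L^2$ in Thm. 9 is nearly the right one.

**Theorem 13.** *For $\delta=1/4$ and arbitrarily small $\epsilon$, there is a family with $m^*\ge1$ and $\Lambda=\Omega((L/\ln L)^2\,m^*)$.*

*Proof.* For a large integer $h$, set
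$$a_j=h^{-2j},\qquad n_j=h^{4j+2},\qquad\eta=h^{-4h},\qquad m=h^2/\eta^2 .$$

Build a tree with levels $1,\dots,h$. A node $v$ at level $j$ has a center $p_v$ and a subspace $E_v$ of dimension $n_j$. All these subspaces are mutually orthogonal, and $\Pi_v$ denotes the projection onto $E_v$. The *disc* of $v$ is $p_v+(E_v\cap B(0,a_j))$.

The root has center $0$. For $j<h$, the centers of the children of $v$ form an $a_j/2$-net of the boundary of its disc, of size at most $5^{n_j}$. Level $j$ then has at most $e^{2n_{j-1}}$ nodes.

Using one extra coordinate, lift each disc to two *pieces* by $p\mapsto(p,\pm\sqrt{1-\|p\|^2})$. Let $T$ be the union of all pieces. Let $\mathcal T$ consist of all images of $T$ under linear isometries into $\mathbb R^n$, for very large $n$.

*The value of $\Lambda$.* If $\dim V\le n/2$, some copy of $T$ is orthogonal to $V$. All of that copy is a cap around $0$ with slack $\epsilon$. Descending the tree greedily along $g$ gives $w(T)=\Omega(\sum_ja_j\sqrt{n_j})=\Omega(h^2)$. Hence $\Lambda=\Omega(h^4/\epsilon^2)$ when $n$ is large enough.

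We now achieve accuracy $\epsilon=\Theta(\eta)$ with three independent Gaussian sketches of $O(m)$ rows, each failing with probability at most $1/20$. This suffices, since $h=\Theta(L/\ln L)$.

*First sketch.* The set $T$ lies in a union of $e^{O(n_h)}$ subspaces of dimension $O(n_h)$. At accuracy $1/2$ we thus have $D(\{0\})=O(n_h)=O(m)$. Thm. 12 gives $t_0\in T$ such that $y=x-t_0$ has norm at most $2d$. If $y=0$, the next sketch detects this and we output $t_0$.

*Second sketch.* Compute $G^TGy$ and $\sigma=\|Gy\|/\sqrt m$. By (6), $G^TGy=\alpha y+\sigma g$ for a standard Gaussian $g$. With high probability, $\alpha\in[1/2,2]$ and $\sigma=\Theta(\|y\|/\sqrt m)$. By a union bound, with high probability every node $v$ at every level $j$ also has
$$|\langle g,\Pi_vy\rangle|=O\big(\sqrt{n_{j-1}}\,\|\Pi_vy\|\big),\qquad\big|\,\|\Pi_vg\|^2-n_j\big|=O(n_j/h^2).$$
For a suitable $\gamma_j=\Theta(\sigma^2n_j/h^2)$, it follows that
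$$\tfrac18\|\Pi_vy\|^2-\gamma_j\le\|\Pi_vG^TGy\|^2-\sigma^2n_j\le6\|\Pi_vy\|^2+\gamma_j .$$

Mark $v$ if the middle quantity exceeds $2\gamma_j$. Also mark the root and the at most $h$ nodes with $\Pi_vt_0\ne0$. By orthogonality, $O(m)$ nodes are marked. An unmarked node at level $j$ has $\|\Pi_vx\|\le b_j$, where $b_j=O(d\eta\sqrt{n_j}/h^2)$.

Let $T'$ be the union of the pieces of marked nodes. We claim that $T'$ contains a point of excess $O(\eta d^2)$.

Let $\xi$ be the extra coordinate of $x$. Minimizing distance amounts to maximizing
$$f(p)=\langle x,p\rangle+|\xi|\sqrt{1-\|p\|^2}$$
over the discs. Take an optimal $p$, and consider the last marked node on the path to its disc. Write $p=p'+\sum_jq_j$, where $p'$ is in the disc of that node and the $q_j$ are the components at later levels. Then
$$f(p)-f(p')\le\sum_j\big(b_j\|q_j\|-|\xi|\,\|q_j\|^2/2\big).$$
If $d\ge0.4$, this is at most $\sum_jb_ja_j=O(\eta d^2)$. Otherwise $|\xi|\ge1/2$, and it is at most $\sum_jb_j^2=O(\eta d^2)$. The claim follows.

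*Third sketch.* We treat $T'$ as knowledge revealed after measuring, and apply Thm. 12 with accuracy $\eta$. It suffices to show that $D(\{0\})=O(h^2/\eta)$ for unions of $O(m)$ pieces.

Let $C$ be a cap of such a union around any point $x$, and let $Y$ be a level-$j$ piece that meets $C$. Then $d(x,Y)^2\le2\Delta/\eta$. There are two cases.

- If $d(x,Y)\ge0.4$, then $\Delta=\Omega(\eta)$, while $w(Y)=O(a_j\sqrt{n_j})=O(h)$.
- Otherwise, $\xi$ has the sign of the piece and $|\xi|\ge1/2$, so $f$ is strongly concave on its disc. Then $C\cap Y$ has diameter $O(\sqrt\Delta)$ and affine dimension at most $n_h+1=O(h^2/\eta)$.

In both cases $w(C\cap Y)=O(h\sqrt{\Delta/\eta})$. Taking the union over pieces adds $O(\sqrt{(\Delta/\eta)\ln m})$, and $\ln m=O(h^2)$. □

We close by combining Thms. 9, 10 and 12 with Lem. 3 and the trivial bound $m^*\le n$.

**Theorem 14.** *For every family $\mathcal T$ of non-empty closed subsets of $\mathbb R^n$, every $0<\epsilon\le1/2$ and every $0<\delta\le1/4$,*
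$$\Omega\Big(\frac{\Lambda}{\ln^2(2/\epsilon)}\Big)\le m^*+\ln\frac1\delta\le O\Big(\Lambda+\ln\frac1\delta\Big),$$
*where $\Lambda$ is given by (5). The upper bound is attained by sketch-and-solve. For families of convex sets, the factor $\ln^2(2/\epsilon)$ can be omitted. For the sparse family with $2k\le s\le n$,*
$$m^*=\Theta\Big(\min\Big\{n,\ \frac k\epsilon\ln\frac sk+\frac{k+\ln(1/\delta)}{\epsilon^2}\Big\}\Big).$$
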